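# Relaxed Inertial Methods for Non-convex Mixed Variational Inequalities under a Minty Condition on the Convex Envelope

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-dimensional mixed variational inequalities whose function is merely lower semicontinuous and is accessed through its proximity operator. We assume that a solution exists, that the operator is $L$-Lipschitz, and that a Minty condition of modulus $\mu\ge0$ holds for the convex envelope of the function. The last condition is automatic for monotone operators. We replace the backward step of two relaxed inertial forward-backward-forward methods by an average of non-convex proximal steps. Prox-convexity is not needed, and the envelope is never evaluated. For $\mu=0$, the iterates converge to a solution provided that convexification creates no new solutions. For $0<\mu\le L$, they reach relative accuracy $\varepsilon$ with $O((L/\mu)\log(1/\varepsilon))$ operator evaluations and $O((L/\mu)^2\log(1/\varepsilon))$ proximal steps. In high dimension, no deterministic method improves the order of the second bound. With a fixed proximal step size, a deterministic dimension-free bound exists exactly when the step size exceeds $1/(2\mu)$.

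**Keywords.** Non-convex mixed variational inequalities, inertial extrapolation, forward-backward-forward splitting, convex envelope, oracle complexity.

## 1. Introduction

Let $\mathcal C\subseteq\mathbb R^m$ be non-empty, and let $\mathcal F:\mathbb R^m\to\mathbb R^m$ and $h:\mathcal C\to\mathbb R$ be given. We consider the mixed variational inequality (MVI)

$$\text{find }\bar x\in\mathcal C:\quad\langle\mathcal F\bar x,y-\bar x\rangle+h(y)-h(\bar x)\ge0\quad\forall y\in\mathcal C,\tag{1.1}$$

with solution set $\Omega$. We write $g:=h+\iota_{\mathcal C}$ for the extension of $h$ by $+\infty$. The problem includes variational inequalities ($h=0$) and global minimization ($\mathcal F=0$). Non-convex functions $h$ arise, for example, as production costs in market equilibrium models [14].

For concave costs, Muu and Quy [14] use global optimization techniques, while Quoc and Muu [17] compute stationary points. Grad and Lara introduced prox-convex functions [5] and studied a golden ratio algorithm for (1.1) in that class [6]. Forward-reflected-backward [10] and double inertial [20] methods followed. Okeke and Bello [16] proposed the following version of Tseng's method [21].

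**Algorithm 1.1.** Given $u^{n-1}$ and $u^n$, compute

$$\begin{cases}z^n=u^n+\theta(u^n-u^{n-1}),\\ y^n=\operatorname{Prox}_g(z^n-\frac1\alpha\mathcal Fz^n),\\ u^{n+1}=(1-\rho)z^n+\rho\big(y^n+\frac1\alpha(\mathcal Fz^n-\mathcal Fy^n)\big).\end{cases}$$

Their main theorem [16, Theorem 3.5] asserts convergence to a solution for $\theta\in[0,1)$ and $0<\rho<2/(1+L/\alpha)$. It assumes that $\Omega\ne\emptyset$, that $\mathcal F$ is $L$-Lipschitz, that $h$ is lower semicontinuous and prox-convex with value $\alpha>L$, and that

$$\langle\mathcal Fy,y-\bar x\rangle+h(y)-h(\bar x)\ge0\quad\forall y\in\mathcal C,\ \bar x\in\Omega.\tag{1.2}$$

The proof applies prox-convexity at points outside $\mathcal C$. If this is assumed to be valid, then $g$ is convex (Remark 2.4). If it is not, the assertion can fail (Example 5.1). The range of $\rho$ must also be reduced, and we use the range of Boţ, Sedlmayer and Vuong [2].

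In this paper we change the backward step so that $g$ may be any proper lower semicontinuous function. We keep the Lipschitz condition and $\Omega\neq\emptyset$, and impose (1.2), with a modulus $\mu\ge0$, on the convex envelope of $g$. For convex $g$ and $\mu=0$ this is (1.2) itself. For monotone $\mathcal F$ it holds for every $g$. Under these assumptions we prove the following.

1. The iterates converge to a solution of (1.1) whenever (1.1) and its convexification have the same solutions (Theorem 3.7(a)). This contains the corrected theorem of [16]. It also covers arbitrary $g$ with strictly monotone $\mathcal F$, or with almost every translate of a monotone $\mathcal F$ (Corollary 3.8).
2. For $0<\mu\le L$, convergence is linear and $O((L/\mu)^2\log(1/\varepsilon))$ proximal steps suffice, without monotonicity of $\mathcal F$ (Theorem 3.7(b),(c)).
3. For deterministic methods in high dimension, both this order and our step size threshold $1/(2\mu)$ are optimal (Theorems 5.2 and 5.3).

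Section 4 extends the second method of [16], which allows $\theta=1$, in the same way.

Several ideas come from earlier work. Our inner step is a conditional gradient step with a quadratic term, as used for convex minimization by Allen-Zhu et al. [1] and by Garber and Wolf [4]. Replacing a proximal step by a conditional gradient loop appears in [8, 12]. For $h=0$, compact $\mathcal C$ and smooth monotone $\mathcal F$, the Frank–Wolfe method approaches the solutions of the convexified problem [9], with sublinear rates on polytopes under a coercivity condition [7]. The splitting results of [13, 3] offset the non-convexity of one term against the other, but assume semiconvexity, semimonotonicity or a weak Minty condition for the stationarity inclusion. I am not aware of earlier results giving items 1–3 for general lower semicontinuous $g$.

## 2. Preliminaries

For $x,y\in\mathbb R^m$ and $\lambda\in\mathbb R$,

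$$\|\lambda x+(1-\lambda)y\|^2=\lambda\|x\|^2+(1-\lambda)\|y\|^2-\lambda(1-\lambda)\|x-y\|^2.\tag{2.1}$$

Throughout, $g$ is proper and lower semicontinuous. Its proximity operator with step size $1/\alpha$ is the set-valued map

$$\operatorname{Prox}_{g/\alpha}(w):=\arg\min_y\Big\{g(y)+\frac\alpha2\|y-w\|^2\Big\}.$$

The convex envelope $\hat g\le g$ is the supremum of the affine minorants of $g$. It is convex and lower semicontinuous. The solution set of the convexified problem is

$$\hat\Omega:=\{x\in\operatorname{dom}\hat g:\ \langle\mathcal Fx,y-x\rangle+\hat g(y)-\hat g(x)\ge0\ \ \forall y\in\mathbb R^m\}.$$

**Definition 2.1** ([5])**.** The function $h$ is *prox-convex* on the closed set $\mathcal C$ with value $\alpha>0$ if, for each $z\in\mathcal C$, the set $\operatorname{Prox}_g(z)$ is non-empty and its elements $p$ satisfy

$$h(p)-h(x)\le\alpha\langle p-z,x-p\rangle\quad\forall x\in\mathcal C.\tag{2.2}$$

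**Lemma 2.2.** *Let $\bar x\in\Omega$.*

(a) *We have $\hat g(y)\ge g(\bar x)-\langle\mathcal F\bar x,y-\bar x\rangle$ for all $y$. Hence $\hat g(\bar x)=g(\bar x)$ and $\bar x\in\hat\Omega$.*

(b) *For all $\alpha>0$ and $w$, the set $\operatorname{Prox}_{g/\alpha}(w)$ is non-empty, and its elements satisfy $\|p-\bar x\|\le2\|w-\bar x+\frac1\alpha\mathcal F\bar x\|$.*

*Proof.* By (1.1), the right side in (a) is an affine minorant of $g$. This proves (a) and shows that the proximal objective is coercive, so it has a minimizer $p$. Comparing $p$ with $\bar x$ gives

$$\tfrac\alpha2\big(\|p-w\|^2-\|\bar x-w\|^2\big)\le g(\bar x)-g(p)\le\langle\mathcal F\bar x,p-\bar x\rangle.\tag{2.3}$$

Thus $\frac12\|p-\bar x\|^2\le\langle w-\bar x+\frac1\alpha\mathcal F\bar x,p-\bar x\rangle$, which gives (b). □

**Lemma 2.3.** *Let $V_n,E_n,\gamma_n\ge0$ satisfy $\sum\gamma_n<\infty$ and $V_{n+1}\le(1+\gamma_n)V_n-E_n$ for large $n$. Then $\{V_n\}$ converges and $\sum E_n<\infty$.*

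This standard fact follows on dividing by $\prod_{k\le n}(1+\gamma_k)$ and telescoping. The next elementary remark is used only for comparison with [16].

**Remark 2.4.** Suppose that Definition 2.1 holds for all $z\in\mathbb R^m$. Then (2.2) gives an affine minorant of $g$ touching it at $p$, so $g(p)=\hat g(p)$ and $p=\operatorname{Prox}_{\hat g/\alpha}(z)$. These points fill $\operatorname{dom}\partial\hat g$, which contains the relative interior of $\operatorname{dom}\hat g$. Every value of $\hat g$ on its domain is a limit along a segment from that relative interior [18, Theorems 23.4 and 7.5]. Lower semicontinuity now gives $g=\hat g$, and $\operatorname{Prox}_g=\operatorname{Prox}_{g/\alpha}$.

## 3. Proposed Method

**Assumption 3.1.**

(B1) $\mathcal F$ is $L$-Lipschitz on $\mathbb R^m$, with $L>0$.

(B2) $g$ is proper and lower semicontinuous, and $\Omega\ne\emptyset$.

(B3) For some $\mu\ge0$,
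$$\langle\mathcal Fy,y-\bar x\rangle+\hat g(y)-g(\bar x)\ge\mu\|y-\bar x\|^2\quad\forall y\in\mathbb R^m,\ \bar x\in\Omega.$$

**Remark 3.2.** By Lemma 2.2(a), the left side of (B3) is at least $\langle\mathcal Fy-\mathcal F\bar x,y-\bar x\rangle$. So (B3) holds for every $g$ if $\mathcal F$ is monotone ($\mu=0$) or $\mu$-strongly monotone. It also holds with $\mu=0$ if $g$ is convex and (1.2) holds, or if $h=0$, $\mathcal C$ is any closed set and $\mathcal F$ is pseudomonotone on $\mathbb R^m$.

**Algorithm 3.3.** *Inertial Forward-Backward-Forward Method with Averaged Backward Step*

(1) Choose $\beta>L$ and put $q:=L/\beta$. Choose $\theta\in[0,1)$ and $\rho>0$ with

$$\nu:=\frac{\rho(1+q)(1-\theta+2\theta^2)}{2(1-\theta)^2}<1.\tag{3.1}$$

Put $\delta:=(1-\nu)(1-q)$. Choose $\alpha_n\in(0,\beta]$ and integers $T_n\ge36\beta/(\delta\alpha_n)$. Take $u^0,u^1\in\mathbb R^m$ and $n:=1$.

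(2) Put $z^n=u^n+\theta(u^n-u^{n-1})$ and $s^0=z^n$. For $t=0,\dots,T_n-1$, compute

$$\begin{cases}p^t\in\operatorname{Prox}_{g/\alpha_n}\Big(s^t-\frac1{\alpha_n}\big(\mathcal Fz^n+\beta(s^t-z^n)\big)\Big),\\[2pt] s^{t+1}=s^t+\frac{\alpha_n}\beta(p^t-s^t).\end{cases}\tag{3.2}$$

Put $x^n=\frac1{T_n}\sum_{t<T_n}s^t$ and $y^n=\frac1{T_n}\sum_{t<T_n}p^t$.

(3) Put

$$u^{n+1}=(1-\rho)z^n+\rho\Big(x^n+\frac1\beta(\mathcal Fz^n-\mathcal Fy^n)\Big),$$

increase $n$ by one, and return to Step 2.

Condition (3.1) is the parameter range of [2]. Any selection in (3.2) is allowed. Since $T_n\ge36$,

$$\kappa_n:=\frac{\alpha_nT_n}{2(T_n-2)}\le\frac9{17}\alpha_n.\tag{3.3}$$

If $g$ is convex, we also allow the *convex variant*, in which the inner loop is replaced by $x^n=y^n=\operatorname{Prox}_{g/\beta}(z^n-\frac1\beta\mathcal Fz^n)$. For it we set $\alpha_n=\kappa_n=0$ in all statements below. In the situation of Remark 2.4, the convex variant with $\beta=\alpha$ is exactly Algorithm 1.1.

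The following inequality takes the place of prox-convexity.

**Lemma 3.4.** *Under* (B2), *for every $v\in\mathbb R^m$,*

$$g(v)-\hat g(y^n)+\langle\mathcal Fz^n,v-y^n\rangle\ge\beta\langle z^n-x^n,v-x^n\rangle+\frac{\alpha_nT_n}2\|y^n-x^n\|^2-\frac{\alpha_n}2\|v-x^n\|^2.\tag{3.4}$$

*Proof.* For the convex variant this is the subgradient inequality. Otherwise, drop the index $n$ and put $\tau=\alpha/\beta$. The minimality of $p^t$ gives

$$g(v)-g(p^t)+\langle\mathcal Fz,v-p^t\rangle\ge\beta\langle z-s^t,v-p^t\rangle+\frac\alpha2\|p^t-s^t\|^2-\frac\alpha2\|v-s^t\|^2.$$

The update of $s^t$ gives

$$\beta\langle z-s^t,s^t-p^t\rangle+\frac\alpha2\|p^t-s^t\|^2=\frac\beta{2\tau}\big(\|s^{t+1}-z\|^2-\|s^t-z\|^2\big).$$

Define $\phi(s):=\beta\langle z-s,v-s\rangle-\frac\alpha2\|v-s\|^2$, which is convex because $\alpha\le\beta$. The two relations yield

$$g(v)-g(p^t)+\langle\mathcal Fz,v-p^t\rangle\ge\phi(s^t)+\frac\beta{2\tau}\big(\|s^{t+1}-z\|^2-\|s^t-z\|^2\big).$$

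Average over $t<T$. By Jensen's inequality, the mean of $g(p^t)$ is at least $\hat g(y)$ and the mean of $\phi(s^t)$ is at least $\phi(x)$. Since $s^0=z$ and $s^T-z=\tau T(y-x)$, the mean of the last term is $\frac{\alpha T}2\|y-x\|^2$. □

Write $d^n:=z^n-x^n-\frac1\beta(\mathcal Fz^n-\mathcal Fy^n)$, so that $u^{n+1}=z^n-\rho d^n$.

**Lemma 3.5.** *Let Assumption 3.1 hold and let $\bar x\in\Omega$. Then*

$$\langle d^n,z^n-\bar x\rangle-\frac\nu{1+q}\|d^n\|^2\ge R_n,\tag{3.5}$$

*where*

$$R_n:=\frac\delta2\|z^n-y^n\|^2+\|y^n-x^n\|^2+\frac{\mu-\kappa_n}\beta\|y^n-\bar x\|^2.$$

*Proof.* Drop the index $n$. Put $r=z-y$, $f=y-x$ and $e=\frac1\beta(\mathcal Fz-\mathcal Fy)$. Then $d=r-e+f$ and $\|e\|\le q\|r\|$. Adding (B3) at $y$ to (3.4) at $v=\bar x$ gives

$$\beta\big(\langle r+f,x-\bar x\rangle-\langle e,y-\bar x\rangle\big)\ge\mu\|y-\bar x\|^2+\frac{\alpha T}2\|f\|^2-\frac\alpha2\|x-\bar x\|^2.$$

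The bracket on the left equals $\langle d,z-\bar x\rangle-\|r+f\|^2+\langle e,r\rangle$. On the right we use

$$\|x-\bar x\|^2\le\frac T{T-2}\|y-\bar x\|^2+\frac T2\|f\|^2\qquad\text{and}\qquad\frac{\alpha T}{4\beta}\ge\frac9\delta.$$

We obtain

$$\langle d,z-\bar x\rangle\ge\langle r-e,r\rangle+2\langle r,f\rangle+\Big(1+\frac9\delta\Big)\|f\|^2+\frac{\mu-\kappa}\beta\|y-\bar x\|^2.\tag{3.6}$$

This also holds for the convex variant, where $f=0$ and $\alpha=\kappa=0$.

Next,

$$(1+q)\langle r-e,r\rangle-\|r-e\|^2=q\|r\|^2+(1-q)\langle e,r\rangle-\|e\|^2\ge0.$$

Together with $\|r-e\|\le(1+q)\|r\|$ and $\nu<1$, this gives

$$\frac\nu{1+q}\|d\|^2\le\nu\langle r-e,r\rangle+2\|r\|\|f\|+\|f\|^2.\tag{3.7}$$

Subtract (3.7) from (3.6). The claim follows from $\delta\le1$ and

$$(1-\nu)\langle r-e,r\rangle\ge\delta\|r\|^2,\qquad4\|r\|\|f\|\le\frac\delta2\|r\|^2+\frac8\delta\|f\|^2.\qquad\square$$

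**Lemma 3.6.** *Let Assumption 3.1 hold and let $\bar x\in\Omega$. Put $w^n:=z^n-u^n$ and*

$$V_n:=\|(1-\theta)(u^n-\bar x)+w^n\|^2+\|w^n\|^2,$$
$$E_n:=\|z^n-y^n\|^2+\|y^n-x^n\|^2+\|w^n\|^2.$$

*There are $c_0,c_1>0$, depending only on $\theta,\rho,q$, such that*

$$V_{n+1}\le V_n-c_0E_n-c_1\frac{\mu-\kappa_n}\beta\|y^n-\bar x\|^2.\tag{3.8}$$

*Proof.* Let $D=\rho d^n$ and

$$b^n:=(1-\theta)(u^n-\bar x)+w^n=(1-\theta)(z^n-\bar x)+\theta w^n.$$

Then $w^{n+1}=\theta(w^n-D)$ and $b^{n+1}=b^n-D$. Expanding and completing a square,

$$V_{n+1}-V_n=-2(1-\theta)\langle D,z^n-\bar x\rangle+\frac{1-\theta+2\theta^2}{1-\theta}\|D\|^2-\frac{1+\theta}{1-\theta}\|\theta D+(1-\theta)w^n\|^2.$$

By (3.1) and (3.5),

$$V_{n+1}-V_n\le-2\rho(1-\theta)R_n-\|\theta D+(1-\theta)w^n\|^2.$$

Finally,

$$(1-\theta)\|w^n\|\le\|\theta D+(1-\theta)w^n\|+\rho\big(2\|z^n-y^n\|+\|y^n-x^n\|\big).$$

Hence (3.8) holds with $c_1=2\rho(1-\theta)$ and a sufficiently small $c_0>0$. □

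We can now prove the main result.

**Theorem 3.7.** *Let Assumption 3.1 hold and let $\{u^n\}$ be generated by Algorithm 3.3.*

(a) *If $\sum\alpha_n<\infty$, then $\{u^n\}$ is bounded and its cluster points lie in $\hat\Omega$. If also $\hat\Omega=\Omega$, then $\{u^n\}$ converges to a solution of MVI* (1.1).

(b) *If $\kappa:=\sup_n\kappa_n<\mu$, then $\Omega$ is a single point $\bar x$, and*

$$\|u^n-\bar x\|^2\le K\Big(1-c\min\Big\{1,\frac{\mu-\kappa}\beta\Big\}\Big)^{n-1}\big(\|u^1-\bar x\|^2+\|u^1-u^0\|^2\big),$$

*where $K>0$ and $c\in(0,1)$ depend only on $\theta,\rho,q$. This applies to every constant choice $\alpha_n=\alpha\in(0,2\mu)$, with $\beta\ge\alpha$ and a sufficiently large constant $T_n$.*

(c) *Let $0<\mu\le L$. Take $\beta=2L$, $\alpha_n=\mu$, $T_n=\lceil72L/(\delta\mu)\rceil$ and $u^0=u^1$. For $\varepsilon\in(0,\frac12]$, we have $\|u^n-\bar x\|\le\varepsilon\|u^1-\bar x\|$ after*

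$$O\Big(\frac L\mu\log\frac1\varepsilon\Big)\text{ evaluations of }\mathcal F\quad\text{and}\quad O\Big(\frac{L^2}{\mu^2}\log\frac1\varepsilon\Big)\text{ proximal steps}.$$

*The implied constants depend only on $\theta$ and $\rho$.*

*Proof.* Fix $\bar x\in\Omega$. Besides (3.4) and (3.8), we use only that $\|z^n-u^n\|\le\|w^n\|\le\|u^n-u^{n-1}\|$ and that $V_n$ is a positive definite quadratic form in $(u^n-\bar x,w^n)$, with bounds depending only on $\theta,\rho$. By the triangle inequality, there is $K_1=K_1(\theta,\rho)$ such that

$$\|y^n-\bar x\|^2\le K_1(V_n+E_n),\qquad V_n\le K_1\big(E_n+\|y^n-\bar x\|^2\big).\tag{3.9}$$

(a) By (3.3), $\sum\kappa_n<\infty$. For large $n$, (3.8) and (3.9) give

$$V_{n+1}\le\Big(1+\frac{c_1K_1\kappa_n}\beta\Big)V_n-\frac{c_0}2E_n.$$

By Lemma 2.3, $\{V_n\}$ converges and $E_n\to0$. Hence $\{u^n\}$ is bounded and $w^n\to0$. It follows that $\lim\|u^n-\bar x\|$ exists for each $\bar x\in\Omega$.

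Let $u^n\to x^*$ along a subsequence. As $E_n\to0$, the points $z^n,y^n,x^n$ tend to $x^*$ along the same subsequence. In (3.4), discard the non-negative term containing $T_n$ and pass to the limit. Since $\alpha_n\to0$ and $\hat g$ is lower semicontinuous,

$$g(v)\ge\hat g(x^*)-\langle\mathcal Fx^*,v-x^*\rangle\quad\forall v\in\mathbb R^m.$$

Thus $\hat g(x^*)$ is finite. The right side is an affine minorant of $g$, hence of $\hat g$, so $x^*\in\hat\Omega$. If $\hat\Omega=\Omega$, then $\lim\|u^n-x^*\|$ exists, and it must be zero.

(b) By (3.8) and the second inequality in (3.9),

$$V_{n+1}\le V_n-\frac1{K_1}\min\Big\{c_0,\,c_1\frac{\mu-\kappa}\beta\Big\}V_n.$$

Iterating gives the estimate. It holds for every $\bar x\in\Omega$, so $\Omega$ is a singleton. The last assertion holds because $\alpha T/(2(T-2))\to\alpha/2$ as $T\to\infty$.

(c) Here $q=\frac12$, and (3.3) gives $(\mu-\kappa)/\beta\ge4\mu/(17L)$. By (b), $O((L/\mu)\log(1/\varepsilon))$ iterations suffice. Each uses two evaluations of $\mathcal F$ and $O(L/\mu)$ proximal steps. □

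**Corollary 3.8.** *Let $\mathcal F$ be monotone and $L$-Lipschitz, let $g$ be any proper lower semicontinuous function, and let $\sum\alpha_n<\infty$. For Lebesgue-almost every $b\in\mathbb R^m$, Algorithm 3.3 applied to $\mathcal F+b$ converges to a solution of the corresponding MVI whenever one exists. If $\mathcal F$ is strictly monotone, this holds for every $b$.*

*Proof.* Condition (B3) holds by Remark 3.2. The convexified solution set is $(\mathcal F+\partial\hat g)^{-1}(-b)$. The points at which a monotone operator on $\mathbb R^m$ has more than one value form a null set [22]. So this solution set has at most one point for almost every $b$, and for every $b$ if $\mathcal F$ is strictly monotone. Then $\emptyset\ne\Omega\subseteq\hat\Omega$ forces $\Omega=\hat\Omega$, and Theorem 3.7(a) applies. □

**Remark 3.9.** The iterates need not lie in $\mathcal C$, but one more proximal step restores feasibility. Suppose $u^n\to\bar x\in\Omega$, and take $\tilde u^n\in\operatorname{Prox}_{g/\alpha}(u^n-\frac1\alpha\mathcal Fu^n)\subseteq\mathcal C$ for a fixed $\alpha>0$. Lemma 2.2(b) gives $\|\tilde u^n-\bar x\|\le2(1+L/\alpha)\|u^n-\bar x\|$, and (2.3) gives $h(\tilde u^n)\to h(\bar x)$. If $\mathcal C$ is discrete, then $\tilde u^n=\bar x$ for all large $n$.

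## 4. Second Proposed Method

The second method of Okeke and Bello [16, Algorithm 4.1] relaxes towards $u^n$ and thereby admits $\theta=1$. It accepts the same averaged backward step.

**Algorithm 4.1.**

(1) Choose $\beta>L$, $\theta\in[0,1]$ and $\rho\in(0,\frac12)$. Put $q:=L/\beta$ and $\nu:=(1+q)/2$. With this $\nu$, take $\delta,\alpha_n,T_n,u^0,u^1$ as in Algorithm 3.3, and let $n:=1$.

(2) Compute $z^n,x^n,y^n$ by Step 2 of Algorithm 3.3.

(3) Put $u^{n+1}=(1-\rho)u^n+\rho\big(x^n+\frac1\beta(\mathcal Fz^n-\mathcal Fy^n)\big)$, increase $n$ by one, and return to Step 2.

The next proof adapts the computation in [16, Lemma 4.3].

**Lemma 4.2.** *Let Assumption 3.1 hold and let $\bar x\in\Omega$. For Algorithm 4.1, put $w^n:=u^n-u^{n-1}$ and*

$$V_n:=\|u^n-\bar x\|^2-\rho\theta\|u^{n-1}-\bar x\|^2+\|w^n\|^2.$$

*Then $V_n\ge(1-2\rho)(\|u^n-\bar x\|^2+\|w^n\|^2)$, and* (3.8) *holds with $E_n$ formed from this $w^n$.*

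*Proof.* The first claim follows from $\|u^{n-1}-\bar x\|^2\le2\|u^n-\bar x\|^2+2\|w^n\|^2$.

The proof of Lemma 3.5 is valid for any $\nu\in(0,1)$. For the present $\nu$, it gives $\|z^n-d^n-\bar x\|^2\le\|z^n-\bar x\|^2-2R_n$. Apply (2.1) to $u^{n+1}=(1-\rho)u^n+\rho(z^n-d^n)$ and to $z^n=(1+\theta)u^n-\theta u^{n-1}$. This yields

$$\begin{aligned}\|u^{n+1}-\bar x\|^2\le{}&(1+\rho\theta)\|u^n-\bar x\|^2-\rho\theta\|u^{n-1}-\bar x\|^2\\&+\rho\theta(1+\theta)\|w^n\|^2-\frac{1-\rho}\rho\|w^{n+1}\|^2-2\rho R_n.\end{aligned}$$

Since $\theta(1+\theta)\le2$ and $(1-\rho)/\rho\ge1$, we get $V_{n+1}\le V_n-(1-2\rho)\|w^n\|^2-2\rho R_n$. This implies (3.8) with $c_1=2\rho$. □

**Theorem 4.3.** *Under Assumption 3.1, all statements of Theorem 3.7 hold for Algorithm 4.1.*

*Proof.* Lemmas 3.4 and 4.2 supply the properties listed at the start of the proof of Theorem 3.7. □

## 5. Examples and Lower Bounds

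### 5.1. Application in Oligopolistic Equilibrium

The market model tested in [6, 16] has $\mathcal Fx=Ax$ and $h(x)=\sum_i\varphi_i(x_i)$ on a product of intervals, so (3.2) splits into scalar problems. Suppose that $A$ is positive definite and the MVI has a solution. Then Theorem 3.7(c) applies to arbitrary lower semicontinuous costs $\varphi_i$, including concave costs and set-up charges. One cost function from that model also shows why the backward step had to change.

**Example 5.1.** Let $\mathcal C=[0,2]$, $h(x)=-x^2-x$, $\mathcal F\equiv4$, $L=1$ and $\alpha=\frac32$. Since $4y+h(y)=3y-y^2$, we have $\Omega=\{0\}$, and (1.2) holds.

The proximal objective is strictly concave. Comparing its endpoint values gives $\operatorname{Prox}_g(z)=\{2\}$ for all $z>-2$. For $x,z\in\mathcal C$,

$$h(2)-h(x)=-(2-x)(3+x)\le\tfrac32(2-z)(x-2).$$

So $h$ is prox-convex with value $\alpha>L$. Nevertheless, Algorithm 1.1 started at $u^0=u^1=2$ stays at $2\notin\Omega$, because $2-4/\alpha>-2$. In contrast, $\hat g(y)=-3y$ on $\mathcal C$, so (B3) holds with $\mu=\frac12$ and Theorem 3.7 applies.

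The parameter range in [16, Theorem 3.5] is too large even for convex problems. Take $\mathcal C=\{0\}$, $h=0$, $\mathcal F=0$, $L=\frac14$, $\alpha=1$, $\rho=\frac32$ and $\theta=\frac34$. Algorithm 1.1 becomes $8u^{n+1}+7u^n-3u^{n-1}=0$, which has a characteristic root below $-1$.

### 5.2. Optimality of the Bounds

In Theorems 5.2 and 5.3, a *method* knows $\mathcal F$ completely. It learns about $g$ only by submitting pairs $(\alpha,w)$ and receiving an element of $\operatorname{Prox}_{g/\alpha}(w)$ chosen by the oracle. The first proof uses the resisting oracle technique of Nemirovski and Yudin [15] and the idea of revealing one simplex vertex per call [11].

**Theorem 5.2.** *Let $\mu>0$, $M:=\lfloor L^2/(18\mu^2)\rfloor\ge1$, and $m=8MJ$ for an integer $J\ge2$. There is a linear, $L$-Lipschitz, $\mu$-strongly monotone $\mathcal F$ on $\mathbb R^m$ with the following property. For every deterministic method making at most $M(J-1)$ calls, there are a compact set $\mathcal C$ and valid oracle answers for $h=0$ such that $\Omega=\{\bar x\}$, $\|\bar x\|<1$, and the output $u$ satisfies $\|u-\bar x\|>2^{-J}$.*

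*Proof.* Write $x=(x',x'')\in\mathbb R^{m/2}\times\mathbb R^{m/2}$ and set

$$\mathcal Fx=(\mu x'+Sx'',\ \mu x''-Sx'),\qquad S=\sqrt{L^2-\mu^2}\ge\mu\sqrt{17M}.$$

Then $\|\mathcal Fx\|=L\|x\|$ and $\langle\mathcal Fx,x\rangle=\mu\|x\|^2$.

*The instance.* Let $e_{j,i}\in\mathbb R^{m/2}$, for $1\le j\le J$ and $1\le i\le2M$, be orthonormal vectors to be chosen later. Put $H_j=\operatorname{span}_i e_{j,i}$ and

$$\sigma_j=\frac1{\sqrt M}\sum_ie_{j,i},\qquad a_j=(0,\sigma_j),\qquad b_j=\sum_{k\le j}2^{-k}a_k,\qquad b_0=0,$$

$$D_j=\{(e_{j,i},\eta):\ 1\le i\le2M,\ \eta\in H_j,\ \|\eta\|=1\}.$$

The vector $a_j$ and all elements of $D_j$ have squared norm $2$. Define

$$\bar x=b_J,\qquad\mathcal C=\{\bar x\}\cup\bigcup_{j=1}^J\big(b_{j-1}+2^{-j}D_j\big).$$

Then $\|\bar x\|^2<\frac23$. The blocks $H_j\times H_j$ are mutually orthogonal and invariant under $\mathcal F$. Hence, for $y=b_{j-1}+2^{-j}v$ with $v\in D_j$,

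$$\begin{aligned}\langle\mathcal F\bar x,y-\bar x\rangle&=4^{-j}\langle\mathcal Fa_j,v-a_j\rangle-2\mu\sum_{j<k\le J}4^{-k}\\&\ge4^{-j}\mu\Big(\sqrt{17}-\sqrt2-2-\frac23\Big)>0.\end{aligned}$$

So $\bar x\in\Omega$, and it is the only solution by strong monotonicity.

*The oracle.* Since $h=0$, each call asks for a point of $\mathcal C$ nearest to $w$. We may assume there are exactly $M(J-1)$ calls, and we divide them into phases $j=1,\dots,J-1$ of length $M$.

Choose $e_{j,t}$ after receiving the $t$-th query of phase $j$, and the remaining $e_{j,i}$ at the end of that phase. Choose the $e_{J,i}$ after receiving $u$. Each new vector is taken orthogonal to all earlier ones and to both halves of every point received so far. This imposes at most $2MJ-1+2M(J-1)+2<m/2$ linear conditions, so it is possible.

Consider the $t$-th query $w$ of phase $j$. Let $P$ be the orthogonal projection onto $\operatorname{span}\{e_{j,1},\dots,e_{j,t}\}$. Let $D_{j,t}$ consist of the elements of $D_j$ with both halves in this span. Answer with a point nearest to $w$ in the already determined compact set

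$$\bigcup_{k<j}\big(b_{k-1}+2^{-k}D_k\big)\cup\big(b_{j-1}+2^{-j}D_{j,t}\big).$$

*Validity of the answers.* For $v\in D_j\cup\{a_j\}$,

$$\|b_{j-1}+2^{-j}v-w\|^2=\|b_{j-1}-w\|^2+2\cdot4^{-j}-2^{1-j}\langle v,w\rangle.$$

Both halves of $w$ are orthogonal to $e_{j,i}$ for $i\ge t$. Therefore

$$\max_{v\in D_j}\langle v,w\rangle=\max_{v\in D_{j,t}}\langle v,w\rangle\ge\|Pw''\|\ge\sqrt{t/M}\,\|Pw''\|\ge\langle a_j,w\rangle.$$

So neither $b_j$ nor any point of $b_{j-1}+2^{-j}D_j$ is closer to $w$ than the answer. Every remaining point of $\mathcal C$ is $b_j$ plus a vector from later blocks. That vector is orthogonal to $b_j-w$, so such a point is no closer than $b_j$. Thus all answers are valid.

Finally, $u$ is orthogonal to block $J$, so $\|u-\bar x\|\ge2^{-J}\sqrt2$. □

These instances satisfy Assumption 3.1. Taking $\varepsilon=2^{-J}$ and the starting point $0$ shows that the number of proximal steps in Theorem 3.7(c) has optimal order. For convex $g$, the convex variant needs only $O((L/\mu)\log(1/\varepsilon))$ of them, by Theorem 3.7(b).

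For the last two results, let $\xi$ be uniformly distributed on the unit sphere of $\mathbb R^m$. We use the spherical cap bound [19]: $\mathbb P(\langle\xi,e\rangle\ge\gamma)\le e^{-m\gamma^2/2}$ for unit vectors $e$ and $\gamma\in[0,1)$. If $\|u-\xi\|\le\frac12$, then $u\neq0$ and $\langle\xi,u\rangle\ge\frac{\sqrt3}2\|u\|$. Hence, for fixed $u$,

$$\mathbb P\big(\|u-\xi\|\le\tfrac12\big)\le e^{-3m/8}.\tag{5.1}$$

**Theorem 5.3.** *Let $\alpha_*\ge2\mu>0$ and $\gamma:=1-2\mu/\alpha_*$. Let $\mathcal Fx=\mu x$ and $\mathcal C=\mathbb R^m$. Put $h(x)=\mu\|x\|$ for $x\ne\xi$ and $h(\xi)=-\mu$. Then Assumption 3.1 holds and $\Omega=\{\xi\}$. There is an oracle for which every method making $N$ calls, all with $\alpha\ge\alpha_*$, satisfies the following.*

(a) *Even if the method is randomized, its output is within $\frac12$ of $\xi$ with probability at most $Ne^{-m\gamma^2/2}+e^{-3m/8}$.*

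(b) *If it is deterministic and $N\le m-2$, its error is at least $1$ for some $\xi$.*

*Proof.* The function $h$ is lower semicontinuous, and $\mu\langle\xi,y-\xi\rangle+\mu\|y\|+\mu\ge0$ for all $y$. So $\xi\in\Omega$. Strong monotonicity gives uniqueness and (B3).

Consider a call $(\alpha,w)$ with $\langle\xi,w\rangle\le\gamma\|w\|$. Put $\lambda=1-2\mu/\alpha\ge\gamma$, and choose $y$ with $\|y\|=\lambda$ and $\langle y,w\rangle=\lambda\|w\|$. Then

$$\mu\|y\|+\frac\alpha2\|y-w\|^2=\frac\alpha2-\mu-\alpha\lambda\|w\|+\frac\alpha2\|w\|^2\le h(\xi)+\frac\alpha2\|\xi-w\|^2.$$

Hence the proximal point of $\mu\|\cdot\|$, which does not depend on $\xi$, is a valid answer. Let the oracle return it on all such calls.

Fix the method's random choices and run it with these answers, obtaining queries $w_1,\dots,w_N$ and an output $u$. The true run is identical unless $\langle\xi,w_i\rangle>\gamma\|w_i\|$ for some $i$. The cap bound and (5.1) give (a). For (b), choose $\xi$ orthogonal to $u,w_1,\dots,w_N$. □

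Together with Theorem 3.7(b), this shows that a fixed step size $1/\alpha$ admits a deterministic dimension-free bound exactly when $\alpha<2\mu$. Lastly, no such bound survives if $\hat g$ is replaced by $g$ in (B3).

**Proposition 5.4.** *Let $\mathcal C$ be the unit sphere, $h=0$ and $\mathcal Fx=x-\max\{0,1-2\|x-\xi\|\}\xi$. Then $\mathcal F$ is $3$-Lipschitz, $\Omega=\{\xi\}$, and* (B3) *holds with $g$ in place of $\hat g$ and $\mu=\frac12$. Any algorithm that knows $g$ and evaluates $\mathcal F$ at $N$ points finds $\xi$ within $\frac12$ with probability at most $(N+1)e^{-3m/8}$.*

*Proof.* The Lipschitz bound is immediate, and $\mathcal F\xi=0$. For $y\in\mathcal C$,

$$\langle y,y-\xi\rangle=\langle-\xi,y-\xi\rangle=\tfrac12\|y-\xi\|^2.$$

So $\langle\mathcal Fy,y-\xi\rangle\ge\frac12\|y-\xi\|^2$, which also excludes any other solution. Outside the ball of radius $\frac12$ about $\xi$, $\mathcal F$ is the identity. Fix the algorithm's random choices and apply (5.1) to the queries and output it produces for the identity operator. □

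## 6. Final Remark

Under Assumption 3.1, averaging the backward step removes prox-convexity from both relaxed inertial methods of [16]. For $0<\mu\le L$, the number of proximal steps has the optimal dimension-free order among deterministic methods.

Two limitations remain. The proximal subproblems must be solved globally, which is practical for separable costs and simple sets. For $\mu=0$ and $\hat\Omega\ne\Omega$, we prove only that cluster points solve the convexified problem. That case contains the subset-sum problem: take $\mathcal C=\{0,1\}^m$, $h=0$ and $\mathcal Fx=(\langle a,x\rangle-b)a$.
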